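\documentclass{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Deterministic Matrix and Tensor Completion\\ at the Optimal Rate via Adaptive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that adaptive sampling removes the need for randomness in low rank matrix and tensor completion, and we determine the resulting sample complexity.
One deterministic algorithm exactly recovers \emph{every} $n\times n$ matrix of rank $r$ and coherence $\mu_0$ from $O(n\mu_0r\log(\mu_0r))$ entries, whereas a fixed sampling pattern needs a constant fraction of the matrix.
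For tensors of order $T$, it uses $O(T^2n(\mu_0r)^{T-1}\log(\mu_0r))$ entries.
For each fixed $T$ we prove a matching lower bound, including the logarithm.
The algorithm starts from a fixed set of entries whose existence is proved probabilistically.
We also construct such a set in polynomial time, at the cost of a factor $(\mu_0r)^{o(1)}$, and use it to obtain stable recovery under bounded adversarial noise in every order.
\end{abstract}

\section{Introduction}

Adaptive sensing lets each measurement depend on the outcomes of earlier ones, and a basic question is what this freedom buys.
Krishnamurthy and Singh~\cite{ks13} took up this question for low rank matrices and tensors.
Their randomized algorithm completes a tensor of fixed order $T$, side $n$, rank $r$ and coherence $\mu_0$ from about $nr^{T-1/2}\mu_0^{T-1}\log r$ entries, even if one mode is coherent.
They conjectured that a factor $\sqrt r$ could be saved.
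They also suggested that adaptivity has little to offer when rows and columns are both incoherent, since all entries are then about equally informative.

We show that adaptivity has a large effect in that regime too.
The usual guarantees hold with high probability for a matrix that is fixed before the sample is drawn.
This independence can fail in applications.
A network operator reuses one probing schedule while routes change in response to past measurements, and the preferences in a recommender system are influenced by what users have been shown.
One would like a single procedure that works for all inputs, as in compressed sensing.
With passive sampling such a procedure must observe a constant fraction of the matrix, even at constant rank and coherence~\cite{bj14,hariri}.
With adaptive sampling, we find that a number of entries linear in $n$ is enough.

\subsection{Contributions}
Write $K=\mu_0r$. Our results are as follows.
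\begin{enumerate}
\item A deterministic adaptive algorithm exactly recovers every tensor of multilinear rank at most $r$ whose modes have coherence at most $\mu_0$. It observes $O(T^2nK^{T-1}\log K)$ entries. We assume nothing about genericity or conditioning. Without any incoherence, the algorithm is still exact outside a small set of slices.
\item For fixed $T$, every deterministic algorithm needs order $nK^{T-1}\log K$ entries, provided $\mu_0\ge4$, $K\ge16$ and $n\ge K\log K$. For matrices the sample complexity is $\Theta(\min\{n^2,nK\log K\})$.
\item The upper bound rests on a uniform detection theorem. A single set of $O(T^2nK^{T-1}\log K)$ positions meets the support of every nonzero incoherent tensor. We also give an explicit set with this property, of size $nK^{T-1+o(1)}$ for fixed $T$.
\item With the explicit set, a variant of the algorithm tolerates arbitrary noise of size $\eta$ in every entry. For fixed $T$ its root mean square error is $O(r^{3T/2}\eta)$, independently of $n$, $\mu_0$ and the condition number.
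\end{enumerate}

\section{Related Work}

Under uniform random sampling, order $nK\log n$ entries are necessary for matrix completion~\cite{ct10}, and this number was recently shown to be sufficient~\cite{hariri0,yan}.
The best randomized passive designs use order $nK\log r$ entries for $r\ge2$~\cite{hariri}.
For tensors, uniform sampling needs at least order $nK^{T-1}\log n$ entries~\cite{ks13}.

The adaptive matrix bound of~\cite{ks13} was made nearly linear in $r$ in~\cite{ks14,bz16}.
Later tensor methods sample fibers or slices~\cite{zhang,deli}.
These methods either use randomness or assume that the sampled part of the tensor is nondegenerate.

The closest work on deterministic completion is that of Bhojanapalli and Jain~\cite{bj14}.
They recover a matrix exactly from the $O(nK^2)$ edges of a Ramanujan graph.
They assume, beyond incoherence, that all row subsets of a given size of the singular vector matrices are nearly isotropic, and they show that some extra assumption is unavoidable.
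Hariri~\cite{hariri} shows that a fixed pattern needs order $n^2$ entries even when the leverage scores are known.
Other deterministic results give approximate recovery~\cite{hss14,hz} or concern generic matrices~\cite{pbn}.
We know of no earlier optimal deterministic guarantee under incoherence alone.

Our algorithms are forms of cross approximation~\cite{beb,cc10}, and the noisy one uses the maximal volume principle~\cite{gt01}.
The difficulty with these methods is knowing when to stop without reading the whole residual. Our detection theorems address this difficulty.

The proof of the optimal detection theorem borrows the idea of counting low rank matrices through sparse bases from Golovnev, Regev and Weinstein~\cite{grw}.
Alon \emph{et al.}~\cite{alon} combined that idea with zero-pattern bounds~\cite{rbg}.
We show that incoherence supplies sparse bases in every mode of a tensor, and we use double sampling~\cite{hw87} to avoid a factor $\log n$.
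The matrix case of our lower bound is the classical bound for dispersers~\cite{rt00}.

Our explicit set is a union of cubes.
For $T=2$ this is the device that Wigderson and Zuckerman~\cite{wz99} used to beat the eigenvalue bound for expanding graphs.
The sides of the cubes come from Trevisan's extractor~\cite{trev,rrv}, which is secure against quantum side information~\cite{dpvr}, together with the reduction for high min-entropy of~\cite{rvw}.
Cheng and Wu~\cite{cw} study a general correspondence between such extractors and matrix samplers.
The new step here is to pass from a sampler for each mode to a lower bound for the whole tensor.

\section{Definitions and Preliminaries}

We consider real $n\times\cdots\times n$ tensors of order $T\ge2$.
A \emph{mode-$t$ fiber} of $\M$ is a vector obtained by fixing all indices but the $t$th.
Let $U_t(\M)\subset\R^n$ be the span of these fibers, so that $\M\in U_1(\M)\otimes\cdots\otimes U_T(\M)$.
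The tensor has \emph{multilinear rank at most $r$} if each $U_t(\M)$ has dimension at most $r$.
This holds for any sum of $r$ rank one tensors.

The \emph{leverage scores} of a subspace $U$ are the numbers $\|\mathcal P_Ue_i\|^2$.
Its \emph{coherence} $\mu(U)$ is $n/\dim U$ times the largest of them.

\begin{definition}
A subspace of $\R^n$ is \textbf{$K$-flat} if its leverage scores are at most $K/n$.
A tensor $\M$ is $K$-flat if every $U_t(\M)$ is.
A set $\Omega\subset[n]^T$ is a \textbf{$K$-test set} if every nonzero $K$-flat tensor has a nonzero entry in $\Omega$.
\end{definition}

A subspace of dimension at most $r$ and coherence at most $\mu_0$ is $\mu_0r$-flat.
A $K$-flat subspace has dimension at most $K$, and all its subspaces are $K$-flat.
Hence if $U_1,\dots,U_T$ are $K$-flat, so is every tensor in $U_1\otimes\cdots\otimes U_T$.
Every subspace is $n$-flat, and we assume throughout that $2\le K\le n$.

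We write $F[I]$ for the rows of $F$ indexed by $I$, and $\M[I_1\times\cdots\times I_T]$ for a subtensor.
The norms $\|\cdot\|_\infty$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the entrywise maximum, Frobenius and nuclear norms.
Logarithms are natural unless marked, and $C$ is an absolute constant that may change between statements.
Running times count arithmetic operations and comparisons.

\section{Exact Completion Problems}

For each mode the algorithm keeps a matrix $F_t$, whose columns are fully observed mode-$t$ fibers, and a set $I_t\subset[n]$ for which $F_t[I_t]$ is square and invertible.
It also observes the \emph{core} $\G=\M[I_1\times\cdots\times I_T]$.
Its current estimate is
\begin{equation}\label{eq:est}
\hat\M=(Z_1\otimes\cdots\otimes Z_T)\G,\qquad Z_t=F_t\,F_t[I_t]^{-1},
\end{equation}
with $\hat\M=0$ if the core is empty.
The map $\Pi_tv=Z_t\,v[I_t]$ interpolates a vector from its entries in $I_t$, and $\hat\M=(\Pi_1\otimes\cdots\otimes\Pi_T)\M$.

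Applying the maps $\Pi_t$ one at a time gives, for each position $x$, the telescoping identity
\begin{equation}\label{eq:tele}
\M(x)-\hat\M(x)=\sum_{t=1}^T\ \sum_{i\in I_1\times\cdots\times I_{t-1}}\Big(\prod_{j<t}Z_j(x_j,i_j)\Big)\,(v^{t,i}-\Pi_tv^{t,i})_{x_t}.
\end{equation}
Here $v^{t,i}=\M(i_1,\dots,i_{t-1},\,\cdot\,,x_{t+1},\dots,x_T)$, and the inner sum has one term when $t=1$.
Thus an error at $x$ leads to a fiber that is missing from some $F_t$.

\begin{algorithm}[t]
\caption{Deterministic Completion $(\M,\Omega)$}\label{alg}
\begin{enumerate}
\item Observe $\M$ on $\Omega$. Start with all $F_t$ and $I_t$ empty.
\item While some $x\in\Omega$ has $\hat\M(x)\ne\M(x)$:
\begin{enumerate}
\item Observe $\M$ on $I_1\times\cdots\times I_{t-1}\times\{x_t\}\times\cdots\times\{x_T\}$ for each $t\in[T]$.
\item Find the first $(t,i)$ in \eqref{eq:tele} with $(v^{t,i}-\Pi_tv^{t,i})_{x_t}\ne0$.
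\item Observe $v^{t,i}$ and append it to $F_t$. Add $x_t$ to $I_t$ and observe the new part of the core.
\end{enumerate}
\item Return $\hat\M$ in the factored form \eqref{eq:est}.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg} repeats this step until the estimate is correct on a fixed set $\Omega$.
Our main result is that a small $\Omega$ forces it to be correct everywhere. Proofs are in the appendices.

\begin{theorem}\label{thm:main}
For every $n,T,K$ there is a set $\Omega$ with which Algorithm~\ref{alg} exactly recovers every $K$-flat tensor while observing at most
\begin{equation}\label{eq:rate}
C\,T^2\,nK^{T-1}\log K
\end{equation}
entries. Given $\Omega$, the running time is polynomial in this quantity.
\end{theorem}

With $K=\mu_0r$, this has the rank exponent conjectured in~\cite{ks13}, and there is no probability of failure.
For fixed $T$ and $K=n^{o(1)}$, it is also smaller than the number of uniformly random entries needed to recover a single tensor.
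Together with Theorem~\ref{thm:lower} below, the case $T=2$ reads as follows.

\begin{corollary}\label{cor:mc}
A deterministic adaptive algorithm recovers every $n\times n$ matrix of rank $r$ whose row and column spaces have coherence at most $\mu_0$ from
$O(\min\{n^2,\ n\mu_0r\log(\mu_0r)\})$ entries.
If $\mu_0\ge4$ and $\mu_0r\ge16$, this is optimal up to an absolute constant.
\end{corollary}

The residual $\M-\hat\M$ always lies in $\bigotimes_tU_t(\M)$, because $\hat\M$ is assembled from fibers of $\M$ itself.
This is what adaptivity provides.
The difference of two unrelated flat matrices may be supported on one column, but our residual stays flat.
It therefore suffices for $\Omega$ to be a test set.

\begin{theorem}\label{thm:test}
Let $\Omega$ consist of $q\ge CT^2nK^{T-1}\log K$ independent uniform points of $[n]^T$.
With probability at least $1-4\exp(-q/(4K^T))>0$, it is a $K$-test set.
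\end{theorem}

A direct argument loses a factor $rK$.
Flat tensors of rank $r$ have at least about $nr$ parameters, and their supports can have density $K^{-T}$, which suggests $nrK^T$ samples.
We show that these two extremes cannot occur together: a flat tensor with $w$ nonzero entries is described by $O(Tw(K/n)^{T-1})$ parameters.

Theorem~\ref{thm:test} does not exhibit the set.
For matrices, the spectral bound in~\cite[Theorem 4.1]{bj14} implies that a Ramanujan graph with $O(nK^2)$ edges is a test set.
The next theorem attains the optimal exponent of $K$ explicitly, in every order.

\begin{theorem}\label{thm:explicit}
A set $\Omega\subset[n]^T$ with
\[
|\Omega|\le n\,\big(CT^2K\log^2(TK)\big)^{T-1}\exp\!\big(C\log^3(T\log(TK))\big)
\]
can be constructed deterministically, in time polynomial in this bound, such that every $K$-flat tensor $\X$ of multilinear rank at most $r$ satisfies
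\begin{equation}\label{eq:frame}
n^{-T}\|\X\|_F^2\le2(32Tr)^T\max_{x\in\Omega}\X(x)^2 .
\end{equation}
In particular $\Omega$ is a $K$-test set. For fixed $T$, Algorithm~\ref{alg} with this set recovers every $K$-flat tensor from $nK^{T-1+o(1)}$ entries, where $o(1)\to0$ as $K\to\infty$, uniformly in $n$.
\end{theorem}

The algorithm of~\cite{ks13} allows one coherent mode.
As we explain below, a deterministic algorithm cannot in general do this exactly at linear cost.
It can handle any number of coherent modes if a few slices are given up.

\begin{corollary}\label{cor:coherent}
Run Algorithm~\ref{alg} with a $K$-test set on any tensor $\M$ of multilinear rank at most $r\le K$.
There are sets $Y_t\subset[n]$ of size at most $rn/K$ such that $\hat\M(x)=\M(x)$ whenever $x_t\notin Y_t$ for all $t$.
If $U_t(\M)$ is $K$-flat, then $Y_t$ can be taken empty.
\end{corollary}

For example, $O(n(r/\epsilon)\log(r/\epsilon))$ entries recover any rank $r$ matrix outside $\epsilon n$ rows and $\epsilon n$ columns, for $\epsilon\le1/2$.

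\subsection{Lower Bounds for Deterministic Sampling}

Suppose that fewer than $n^2/2$ entries of a matrix are observed.
Some column $j$ is then more than half unobserved. Let $u$ be the indicator of its unobserved rows.
The matrices $u\mathbf 1^\top$ and $u(\mathbf 1-2e_j)^\top$ have rank one and coherence at most $2$, and they agree on the observations.
So no fixed pattern of this size works.
The matrices $\pm ue_j^\top$ both vanish on the observations.
So an adversary who always answers zero defeats every deterministic adaptive algorithm with this budget if the row space is unrestricted.

When all modes are incoherent, Theorem~\ref{thm:main} is sharp.

\begin{theorem}[Adaptive Lower Bound]\label{thm:lower}
Let $K=\mu_0r$, $a=\lceil n/K\rceil$ and $\kappa=\lfloor n/a\rfloor-r+1$, and suppose that $\kappa\ge4$.
Consider the sums of $r$ rank one tensors for which every $U_t$ has dimension $r$ and coherence at most $\mu_0$.
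A deterministic adaptive algorithm that recovers all of them must, on some input, observe more than
\[
\tfrac18\,a\,\kappa^T\min\{a,\log\kappa\}
\]
entries. If $\mu_0\ge4$ and $K\ge16$, then $\kappa\ge4$ and this is at least $4^{-T-2}\,nK^{T-1}\min\{n/K,\log K\}$.
\end{theorem}

For fixed $T$ and $n\ge K\log K$, this matches \eqref{eq:rate}.
If in addition $K$ is an integer dividing $n$ and $\mu_0\ge T$, then $\kappa^T\ge K^T/4$, and the two bounds differ by only $O(T^2)$.
The theorem concerns algorithms that never fail. Randomized adaptive algorithms with a fixed failure probability can use fewer entries on this class.

\section{Noisy Completion}

Now suppose that $\|\M-\A\|_\infty\le\eta$, where $\A$ is a flat tensor of multilinear rank at most $r$, and $r$ and $\eta>0$ are known.
The noise may be chosen with full knowledge of the algorithm.
We bound it entrywise because an adversary with a Frobenius budget could spend all of it on the observed entries.

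We keep the estimate \eqref{eq:est}, built from the noisy entries, and now allow pivots to be revised.
Put $\theta=10r\eta$ and $W_t=F_t[I_t]^{-1}$.
Observe $\M$ on $\Omega$, start with all $F_t$ and $I_t$ empty, and repeatedly make the first available move below. After each move, observe any new fiber and any new part of the core.
\begin{enumerate}
\item If $|W_t(j,i)|>2/\theta$, delete the $j$th column of $F_t$ and remove $i$ from $I_t$.
\item If $|Z_t(i',i)|>2$, replace $i$ by $i'$ in $I_t$.
\item If a mode-$t$ fiber $v$ passing through the core has $|(W_t\,v[I_t])_j|>2$, replace the $j$th column of $F_t$ by $v$.
\item If $|\M(x)-\hat\M(x)|>2T\theta(4r)^{T-1}$ for some $x\in\Omega$, carry out steps 2(a)--(c) of Algorithm~\ref{alg}, choosing $(t,i)$ to maximize $|(v^{t,i}-\Pi_tv^{t,i})_{x_t}|$.
\end{enumerate}
Return $\hat\M$ when no move is available.

\begin{theorem}\label{thm:noisy}
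Let $\Omega$ be the set of Theorem~\ref{thm:explicit}.
For every $K$-flat $\A$ of multilinear rank at most $r$ and every $\M$ with $\|\M-\A\|_\infty\le\eta$, the procedure halts after observing at most
\[
|\Omega|+2Tr\big(n+(T+1)(2r)^{T-1}\big)\log_2\!\big(2+\|\A\|_\infty/\eta\big)
\]
entries, and its output satisfies
\[
n^{-T}\|\hat\M-\A\|_F^2\le(CTr^3)^T\eta^2 .
\]
\end{theorem}

No lower bound on the singular values of $\A$ is needed.
We do not claim that the dependence of the error on $r$ is optimal.

\section{Conclusions and Open Problems}

With adaptive sampling, one procedure can complete all incoherent low rank tensors.
For fixed order, $\mu_0\ge4$ and large $n$, the cost is $\Theta(n(\mu_0r)^{T-1}\log(\mu_0r))$ entries.
Three questions remain.
\begin{enumerate}
\item Can a test set of exactly this order of size be constructed in deterministic polynomial time?
\item Algorithm~\ref{alg} uses $O(Tr)$ rounds of observations, and one round is not enough. Do two rounds suffice?
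\item What is the smallest noise amplification that a deterministic algorithm can achieve at this sample size?
\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:main} and Its Corollaries}

\begin{lemma}\label{lem:alg}
For any $\Omega$ and any $\M$ of multilinear rank at most $r$, Algorithm~\ref{alg} halts after at most $Tr$ iterations and observes at most $|\Omega|+Trn+T(T+1)r^T$ entries.
The final residual $\M-\hat\M$ lies in $\bigotimes_tU_t(\M)$ and vanishes on $\Omega$.
\end{lemma}
\begin{proof}
Write $v=v^{t,i}$.
The number $(v-\Pi_tv)_{x_t}$ depends only on the entries of $v$ in $I_t\cup\{x_t\}$.
These were observed in step 2(a) or belong to the core.
By \eqref{eq:tele}, step 2(b) therefore succeeds.

By the Schur complement formula, step 2(c) multiplies $|\det F_t[I_t]|$ by $|(v-\Pi_tv)_{x_t}|\neq0$.
So $F_t[I_t]$ stays invertible, and the columns of $F_t$ are independent vectors in $U_t(\M)$.
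Each mode is thus chosen at most $r$ times.
An iteration observes at most $Tr^{T-1}$ entries in step 2(a) and at most $n+r^{T-1}$ in step 2(c).

The range of $Z_t$ lies in $U_t(\M)$, so $\hat\M\in\bigotimes_tU_t(\M)$.
The stopping rule gives the last claim.
\end{proof}

Let $\M$ be $K$-flat and let $\Omega$ be a $K$-test set.
The residual is $K$-flat and vanishes on $\Omega$, so it is zero.
We may take $r\le K\le n$, and then $Trn+T(T+1)r^T=O(T^2nK^{T-1})$.
Choosing $\Omega$ by Theorem~\ref{thm:test} gives \eqref{eq:rate}.
Each iteration takes time polynomial in $|\Omega|$, $n$, $T$ and $r^T$.
This proves Theorem~\ref{thm:main}.
Corollary~\ref{cor:mc} is the case $T=2$ of Theorems~\ref{thm:main} and~\ref{thm:lower}.

For Corollary~\ref{cor:coherent}, Lemma~\ref{lem:reweight} gives diagonal matrices $D_t$ such that $D_tU_t(\M)$ is $K$-flat.
Take $D_t=I$ if $U_t(\M)$ is already $K$-flat.
The tensor $(D_1\otimes\cdots\otimes D_T)(\M-\hat\M)$ is $K$-flat and vanishes on $\Omega$, so it is zero.
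Let $Y_t$ be the set of zeros on the diagonal of $D_t$. \qed

\section{Proof of Theorem~\ref{thm:test}}

We first show that the number of parameters of a flat tensor is at most proportional to the size of its support.
We then count zero patterns and take a union bound separately for each support size.

For an integer $b$, let $\mathcal F_b$ be the set of nonzero $K$-flat tensors whose number $w$ of nonzero entries satisfies $\lfloor w(K/n)^{T-1}\rfloor=b$.

\begin{lemma}\label{lem:sparse}
If $\X\in\mathcal F_b$, then $b\ge n/K$, and
\begin{equation}\label{eq:param}
\X=\big(F_1F_1[I_1]^{-1}\otimes\cdots\otimes F_TF_T[I_T]^{-1}\big)\G,
\end{equation}
where $F_t$ has $k_t\le K$ columns, $F_t[I_t]$ is invertible, and each of $F_1,\dots,F_T,\G$ has at most $b$ nonzero entries.
\end{lemma}
\begin{proof}
Write $U_t=U_t(\X)$ and $k_t=\dim U_t$.
Consider the $n\times n^{T-1}$ matrix whose columns are the mode-$t$ fibers.
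Its row space lies in $\bigotimes_{j\ne t}U_j$.
The projection onto a tensor product is the tensor product of the projections, so this row space has leverage scores at most $(K/n)^{T-1}$.

Apply Lemma~\ref{lem:volume} to the row space.
It gives a random set of $k_t$ fibers that form a basis of $U_t$, in which each fiber appears with probability at most $(K/n)^{T-1}$.
The expected number of nonzero entries in these fibers is at most $w(K/n)^{T-1}$.
Some outcome $F_t$ therefore has at most $b$.

Next apply Lemma~\ref{lem:volume} to each $U_t$ independently, obtaining random sets $I_t$ for which $F_t[I_t]$ is invertible.
The expected number of nonzero entries of $\G=\X[I_1\times\cdots\times I_T]$ is at most $w(K/n)^T\le w(K/n)^{T-1}$.
Fix an outcome with at most $b$.
The matrix $F_tF_t[I_t]^{-1}$ maps $u[I_t]$ to $u$ for every $u\in U_t$, which proves \eqref{eq:param}.

Finally, every $u\in U_t$ satisfies $u_i^2\le(K/n)\|u\|^2$.
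Each column of $F_t$ thus has at least $n/K$ nonzero entries, and $b\ge n/K$.
\end{proof}

Write $q=\gamma nK^{T-1}$, so that $\gamma\ge CT^2\log K$.
The \emph{zero pattern} of a tensor on a list of positions records at which of them it vanishes.

\begin{lemma}\label{lem:patterns}
If $C$ is large enough, the tensors in $\mathcal F_b$ have at most $e^{\gamma b/20}$ zero patterns on any list of $2q$ positions.
\end{lemma}
\begin{proof}
We may assume that $b\ge n/K$.
The \emph{shape} of a representation \eqref{eq:param} consists of the supports of $F_1,\dots,F_T,\G$ and the sets $I_t$.

The support of $F_t$ is a subset of $[n]\times[\lfloor K\rfloor]$ of size at most $b$, and it determines $k_t$.
The number of choices is at most
\[
\sum_{j\le b}\binom{n\lfloor K\rfloor}{j}\le K^{2b}(1+K^{-2})^{nK}\le K^{2b}e^{n/K}\le(eK^2)^b .
\]
The set $I_t$ consists of nonzero rows of $F_t$, which leaves at most $2^b$ choices.
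There are at most $(K^T+1)^b\le(2K)^{Tb}$ choices for the support of $\G$.
So there are at most $(4eK^3)^{Tb}$ shapes.

Fix a shape, and regard the entries on these supports as variables.
There are at most $p=(T+1)b$ of them.
For each position $x$, the quantity $\X(x)\prod_t\det F_t[I_t]$ is a polynomial in these variables, of degree at most $TK+1\le(T+1)K$.
At a valid representation it vanishes exactly when $\X(x)$ does.

By the theorem of R\'onyai, Babai and Ganapathy~\cite{rbg}, $m$ polynomials of degree at most $d$ in $p$ variables have at most $\binom{md+p}{p}\le(e(1+md/p))^p$ zero patterns.
Here $m=2q$, and $md/p\le2qK/b\le2\gamma K^{T+1}$.
The logarithm of the total number of patterns is therefore at most
\[
Tb\log(4eK^3)+(T+1)b\log\big(e(1+2\gamma K^{T+1})\big)=O\big(b\,(T^2\log K+T\log\gamma)\big).
\]
We have $T^2\log K\le\gamma/C$ and $T\log\gamma\le T\sqrt\gamma\le\gamma/\sqrt{C\log2}$.
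The bound is thus at most $\gamma b/20$ for large $C$.
\end{proof}

Let $x^1,\dots,x^q$ be the sample, and let $\mathcal E_b$ be the event that some tensor in $\mathcal F_b$ vanishes on it.
Draw a second, independent sample $y^1,\dots,y^q$.
Let $\mathcal E_b'$ be the event that some tensor in $\mathcal F_b$ vanishes at every $x^i$ and is nonzero at $y^i$ for at least $\gamma b/2$ indices $i$.

A tensor in $\mathcal F_b$ is nonzero on a fraction $w/n^T\ge b/(nK^{T-1})$ of the positions.
Its number of nonzero values on the second sample is binomial, with mean at least $\gamma b\ge8$.
By Chebyshev's inequality, this number is at least $\gamma b/2$ with probability at least $1/2$.
Conditioning on the first sample and fixing a witness for $\mathcal E_b$ gives $\Pr(\mathcal E_b)\le2\Pr(\mathcal E_b')$.

Now exchange $x^i$ and $y^i$ with probability $1/2$, independently for each $i$. This preserves the joint distribution.
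Condition on the $2q$ points before the exchange, and fix a pattern with at least $\gamma b/2$ nonzero values.
All of them end up in the second sample with probability at most $2^{-\gamma b/2}$.
Lemma~\ref{lem:patterns} now gives
\[
\Pr(\mathcal E_b)\le2e^{\gamma b/20}\,2^{-\gamma b/2}\le2e^{-\gamma b/4}.
\]
Summing over the integers $b\ge n/K$ bounds the failure probability by $4e^{-\gamma n/(4K)}=4e^{-q/(4K^T)}$.
This is less than one because $\gamma\ge8$ and $n\ge K$. \qed

\section{Proof of Theorem~\ref{thm:explicit}}

A \emph{design} on $[N]$ with block size $s$ and degree $D$ is a list of $D$ partitions of $[N]$ into blocks of size $s$.
We write $\E_R$ for the average over its $DN/s$ blocks.
For matrices $Q_1,\dots,Q_N$, let $Q_R$ be their average over $R$, and let $\bar Q$ be their average over $[N]$.
The design is a \emph{$(K,\epsilon)$-sampler} if, for all symmetric matrices $0\preceq Q_i\preceq\Lambda$ of any size,
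\begin{equation}\label{eq:sampler}
\E_R\|Q_R-\bar Q\|_*\le\epsilon\,\big(\tr\bar Q+\tr\Lambda/K\big).
\end{equation}
The following lemma is proved in Appendix~\ref{app:sampler}.

\begin{lemma}\label{lem:sampler}
Let $N$ be a power of $4$, let $K\ge2$ and $0<\epsilon\le1/4$, and put $\lambda=\log(K/\epsilon)$.
There is a $(K,\epsilon)$-sampler on $[N]$ with $s\le CK\lambda^2/\epsilon^2$ and $\log D\le C\log^3(\lambda/\epsilon)$.
It can be constructed in time polynomial in $N$ and $D$.
\end{lemma}

An individual block need not span any of the mode spaces, so we cannot simply intersect good events for the $T$ modes.
Instead we change the inner product on each space, in the spirit of Forster's transform~\cite{forster}.
In the new inner product, every direction is well observed by most blocks.

\begin{lemma}\label{lem:scaling}
Fix a $(K,\epsilon)$-sampler with $\epsilon\le1/4$.
Let the columns of $U\in\R^{N\times k}$ be an orthonormal basis of a $K$-flat subspace, and put $\rho_R=(N/s)\,U[R]^\top U[R]$.
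There is a matrix $\Theta\succeq I$ with $\tr\Theta\le k/\epsilon$ such that
\[
B_R=(I+\Theta^{1/2}\rho_R\Theta^{1/2})^{-1}\qquad\text{satisfies}\qquad\E_RB_R\preceq4\epsilon I .
\]
\end{lemma}
\begin{proof}
Let $u_i^\top$ be the rows of $U$, and let $\Theta\succ0$ be arbitrary.
The matrices $Q_i=N\Theta^{1/2}u_iu_i^\top\Theta^{1/2}$ satisfy $Q_i\preceq K\Theta$ and $\bar Q=\Theta$.
By \eqref{eq:sampler},
\[
\E_R\|\Theta^{1/2}(I-\rho_R)\Theta^{1/2}\|_*\le2\epsilon\tr\Theta .
\]
Put $H_R=(\Theta^{-1}+\rho_R)^{-1}=\Theta^{1/2}B_R\Theta^{1/2}$.
We have $\tr(H_R\rho_R)=k-\tr B_R\le k$ and $0\preceq B_R\preceq I$. Hence
\[
\tr H_R=\tr(H_R\rho_R)+\tr\big(H_R(I-\rho_R)\big)\le k+\|\Theta^{1/2}(I-\rho_R)\Theta^{1/2}\|_* .
\]
The continuous map $\Psi(\Theta)=I+(4\epsilon)^{-1}\E_RH_R$ therefore satisfies
\[
\tr\Psi(\Theta)\le k+\frac{k}{4\epsilon}+\frac{\tr\Theta}2\le\frac k{2\epsilon}+\frac{\tr\Theta}2 .
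\]
It maps the compact convex set $\{\Theta\succeq I:\tr\Theta\le k/\epsilon\}$ into itself, so it has a fixed point by Brouwer's theorem.
At this point $\E_RH_R\preceq4\epsilon\Theta$, which is the claim.
\end{proof}

Let $N<4n$ be the least power of $4$ that is at least $n$.
Take a $(4K,\epsilon)$-sampler on $[N]$ with $\epsilon=1/(8T)$, and define
\[
\Omega=[n]^T\cap\bigcup_RR^T,\qquad R^T=R\times\cdots\times R.
\]
Then $|\Omega|\le DNs^{T-1}$, which gives the stated size and construction time.

Extend a nonzero $K$-flat tensor $\X$ by zeros to $[N]^T$, where it is $4K$-flat.
Write $\X=(U_1\otimes\cdots\otimes U_T)c$ using orthonormal bases of its mode spaces, so that $\|c\|=\|\X\|_F$.
Apply Lemma~\ref{lem:scaling} in each mode to obtain $\rho_R^t$, $\Theta_t$ and $B_R^t$.
Define $\tilde c$ by $c=(\bigotimes_t\Theta_t^{1/2})\tilde c$.
Since $\tr\Theta_t\le8Tr$, we have $\|c\|^2\le(8Tr)^T\|\tilde c\|^2$.

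Every $P\succeq0$ satisfies $P\succeq I-(I+P)^{-1}\succeq0$.
Tensor products preserve the order on positive semidefinite matrices, so
\[
\bigotimes_t\Theta_t^{1/2}\rho_R^t\Theta_t^{1/2}\ \succeq\ \bigotimes_t(I-B_R^t)\ \succeq\ I-\sum_tI\otimes\cdots\otimes B_R^t\otimes\cdots\otimes I .
\]
The second step is the inequality $\prod_t(1-\beta_t)\ge1-\sum_t\beta_t$ for $\beta_t\in[0,1]$, applied in a joint eigenbasis.
Averaging over $R$ gives
\[
\E_R\,(N/s)^T\|\X[R^T]\|_F^2=\E_R\Big\langle c,\Big(\bigotimes_t\rho_R^t\Big)c\Big\rangle\ge(1-4\epsilon T)\|\tilde c\|^2\ge\frac{\|\X\|_F^2}{2(8Tr)^T}.
\]
The left side is at most $(4n)^T\max_{x\in\Omega}\X(x)^2$, which proves \eqref{eq:frame}.
The claim about Algorithm~\ref{alg} follows from Lemma~\ref{lem:alg}. \qed

\section{Proof of Theorem~\ref{thm:noisy}}

Let $k_t=|I_t|$, and define the potential
\[
\Phi=\prod_t\theta^{-k_t}\,|\det F_t[I_t]|,
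\]
with the empty determinant equal to one.
We show by induction that $k_t\le2r$ throughout and that each move more than doubles $\Phi$.
In particular, the matrices $F_t[I_t]$ stay invertible.

\paragraph{The number of pivots.}
Only move 4 increases $k_t$, so it suffices to show that move 1 is available whenever $k_t=2r$.
Suppose it is not.
Write $F_t[I_t]=A'+E'$, where $A'$ has rank at most $r$ and $\|E'\|_\infty\le\eta$.
The matrix $W_tE'=I-W_tA'$ is the identity on a subspace of dimension at least $r$, so its nuclear norm is at least $r$.
But
\[
\|W_tE'\|_*\le\|W_t\|_F\|E'\|_F\le(4r/\theta)(2r\eta)<r,
\]
a contradiction.

\paragraph{The number of moves.}
By Cramer's rule, moves 1, 2 and 3 multiply $\Phi$ by $\theta|W_t(j,i)|$, $|Z_t(i',i)|$ and $|(W_tv[I_t])_j|$, respectively.
Each factor exceeds $2$.
When move 4 is made, move 2 is unavailable, so every $Z_j$ has absolute row sums at most $4r$.
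By \eqref{eq:tele}, the chosen fiber has $|(v-\Pi_tv)_{x_t}|>2\theta$.
The Schur complement formula shows that $\Phi$ again more than doubles.

Initially $\Phi=1$. By Hadamard's inequality,
\[
\Phi\le\prod_t\big(\sqrt{2r}\,\|\M\|_\infty/\theta\big)^{k_t}\le(2+\|\A\|_\infty/\eta)^{2Tr}.
\]
So there are at most $2Tr\log_2(2+\|\A\|_\infty/\eta)$ moves.
Each observes at most $n+(T+1)(2r)^{T-1}$ new entries, which proves the sample bound.

\paragraph{The error.}
At termination write $F_t=F_t^0+E_t$, where $F_t^0$ contains the corresponding fibers of $\A$.
Put $Z_t^0=F_t^0W_t$ and $\hat\A=(\bigotimes_tZ_t^0)\G$.
Then $\A-\hat\A$ lies in $\bigotimes_tU_t(\A)$, so \eqref{eq:frame} applies to it.

Since move 1 is unavailable, the entries of $Z_t-Z_t^0=E_tW_t$ have size at most $4r\eta/\theta\le1$.
Since move 2 is unavailable, $Z_t$ and $Z_t^0$ then have absolute row sums at most $6r$.
Since move 3 is unavailable, applying $E_tW_t$ along mode $t$ of $\G$ gives entries of size at most $4r\eta$.
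Replacing $Z_t$ by $Z_t^0$ one mode at a time therefore gives
\[
\|\hat\M-\hat\A\|_\infty\le T(6r)^{T-1}\cdot4r\eta\le T(6r)^T\eta .
\]
Since move 4 is unavailable, every $x\in\Omega$ satisfies
\[
|\A(x)-\hat\A(x)|\le\eta+2T\theta(4r)^{T-1}+T(6r)^T\eta\le4T(6r)^T\eta .
\]
By \eqref{eq:frame} and the triangle inequality,
\[
n^{-T/2}\|\hat\M-\A\|_F\le\big(1+4\sqrt2\,(32Tr)^{T/2}\big)\,T(6r)^T\eta\le(CTr^3)^{T/2}\eta .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}

An \emph{$a$-box} is a product of sets of size $a$.
Put $m=\kappa a$ and $q=\frac18m\kappa^{T-1}\min\{a,\log\kappa\}$.
We show that every set of at most $q$ points in $[m]^T$ misses some $a$-box, and then hide a rank one tensor in that box.

\paragraph{Matrix case.}
At least $m/2$ columns contain at most $d=2q/m$ points each.
Note that $d\le m/4$ and $d\le(\kappa/4)\log\kappa$.
Choose $a$ rows uniformly at random.
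They avoid all the points in a given one of these columns with probability at least
\[
\Big(1-\frac a{m-d}\Big)^d\ge\Big(1-\frac4{3\kappa}\Big)^d\ge e^{-2d/\kappa}\ge\kappa^{-1/2}\ge\frac2\kappa .
\]
Here we used $\kappa\ge4$ and the inequality $1-z\ge e^{-3z/2}$ on $[0,1/3]$.
The expected number of columns with no point in the chosen rows is thus at least $m/\kappa=a$.
Some outcome gives an empty $a$-box.

\paragraph{Tensor case.}
Choose independent uniform sets of size $a$ in the first $T-2$ modes.
For some outcome, at most $q\kappa^{-(T-2)}$ points have their first $T-2$ coordinates in these sets.
Project those points onto the last two modes and apply the matrix case.

\paragraph{The adversary.}
Choose disjoint sets $J_1,\dots,J_{r-1}\subset[n]\setminus[m]$ of size $a$.
This is possible because $(\kappa+r-1)a\le n$.
Let $\M_0=\sum_j\mathbf 1_{J_j}^{\otimes T}$.
Suppose that an algorithm makes at most $q$ observations on every input in the class.
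Answer its queries according to $\M_0$, for at most $\lfloor q\rfloor$ queries.
Some $a$-box $B\subset[m]^T$ contains none of them.

Both $\M_0+\mathbf 1_B$ and $\M_0-\mathbf 1_B$ are consistent with the answers.
Both are sums of $r$ rank one tensors, and their mode spaces have dimension $r$ and coherence $n/(ra)\le\mu_0$.
On these two inputs the algorithm makes no further query and returns the same output, so it fails on one of them.

Finally, $n/K\le a\le2n/K$, so $\kappa>K/2-r$.
If $\mu_0\ge4$ and $K\ge16$, then $\kappa>K/4\ge4$ and $\log\kappa\ge\frac12\log K$.
This gives the last claim. \qed

\section{Two Facts about Leverage Scores}

The first fact is the standard formula for the marginals of volume sampling.

\begin{lemma}\label{lem:volume}
Let $V\subset\R^m$ have dimension $k$.
There is a random set $I\subset[m]$ of size $k$ such that restriction to $I$ is a bijection from $V$ to $\R^I$, and $\Pr(i\in I)=\|\mathcal P_Ve_i\|^2$ for every $i$.
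\end{lemma}
\begin{proof}
Identify $V$ with an orthonormal basis matrix with rows $v_i^\top$, and give $I$ probability $\det(V[I])^2$.
By the Cauchy--Binet formula these probabilities sum to one, and
$\Pr(i\notin I)=\det(V^\top V-v_iv_i^\top)=1-\|v_i\|^2$.
\end{proof}

\begin{lemma}[{\cite[Lemma 1]{cohen}}]\label{lem:reweight}
For every subspace $U\subset\R^n$ of dimension at most $r$, there is a diagonal matrix $D$ with entries in $[0,1]$ such that $DU$ is $K$-flat and at most $rn/K$ diagonal entries differ from $1$.
\end{lemma}

\section{Explicit Samplers for Matrix Averages}\label{app:sampler}

We prove Lemma~\ref{lem:sampler}.
The construction follows~\cite{trev,rrv,dpvr,rvw}.
We give a direct proof because we need blocks of equal size and the homogeneous form \eqref{eq:sampler}.
We use three standard objects, each constructible in polynomial time.
\begin{itemize}
\item \emph{Small-bias generators}~\cite{aghp}. For $\ell\ge2$ and $0<\beta<1$, there is a map $g:\{0,1\}^h\to\mathbb F_2^\ell$ with $h=O(\log(\ell/\beta))$ and $|\E_u(-1)^{\langle g(u),x\rangle}|\le\beta$ for all $x\ne0$.
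\item \emph{Weak designs}~\cite{rrv}. For all $h$ and $m$, there are sets $S_1,\dots,S_m\subset[d]$ of size $h$ with $d=O(h^2\log(2m))$ and $\sum_{j<i}2^{|S_i\cap S_j|}\le m$ for every $i$.
\item \emph{Margulis--Gabber--Galil expanders}~\cite[Section 8]{hlw}. If $V$ is a perfect square, there are eight permutations of $[V]$ whose averaging operator has norm at most $5\sqrt2/8$ on functions of mean zero.
\end{itemize}

We also use a weighted norm from the analysis of privacy amplification~\cite{renner}.
For $\omega\succ0$, define an inner product on symmetric matrices by $\langle P,P'\rangle_\omega=\tr(\omega^{-1/2}P\omega^{-1/2}P')$.
It is nonnegative when $P,P'\succeq0$. Moreover,
\begin{equation}\label{eq:holder}
\|P\|_*^2\le\tr(\omega)\,\|P\|_\omega^2,\qquad\text{and}\qquad\|P\|_\omega^2\le c\tr P\quad\text{if }0\preceq P\preceq c\,\omega .
\end{equation}
The first inequality is H\"older's inequality with exponents $4,2,4$.
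The second follows from $\omega^{-1/2}P\omega^{-1/2}\preceq cI$.
By continuity we may assume that $\Lambda\succ0$ in \eqref{eq:sampler}.
Write $\tau=\tr\bar Q+\tr\Lambda/K$.

\begin{lemma}\label{lem:small}
Let $L=2^\ell$, and let $s$ be a power of two with $32K\ell^2/\epsilon^2\le s<L$.
There is an explicit $(K,\epsilon)$-sampler on $[L]$ with block size $s$ and $\log D=O(\log^3(\ell/\epsilon))$.
\end{lemma}
\begin{proof}
Identify $[L]$ with $\mathbb F_2^\ell$.
Put $m=\log_2(L/s)$ and $\beta=\epsilon^2/(32\ell^2)$, and take $g$ and $S_1,\dots,S_m$ as above.
Each seed $y\in\{0,1\}^d$ defines linear forms $z_i(x,y)=\langle g(y_{S_i}),x\rangle$ for $i\in[m]$.

Let $P_x=Q_x/L$.
For $z\in\{0,1\}^i$, let $P_y(z)$ be the sum of $P_x$ over the points $x$ at which the first $i$ forms take the values $z$.
Put
\[
e_i(y)=\sum_{z\in\{0,1\}^i}\|P_y(z)-2^{-i}\bar Q\|_* .
\]
Then $e_0=0$.
The matrices $P_y(z0)$ and $P_y(z1)$ equal $\frac12P_y(z)\pm\frac12(P_y(z0)-P_y(z1))$, so
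\begin{equation}\label{eq:hybrid}
e_i(y)\le e_{i-1}(y)+\sum_{z\in\{0,1\}^{i-1}}\|P_y(z0)-P_y(z1)\|_* .
\end{equation}

Fix $i$ and the bits of $y$ outside $S_i$, and write $u=y_{S_i}$.
For each $x$ and each $j<i$, the value $z_j(x,y)$ is a Boolean function of the bits of $u$ in $S_i\cap S_j$.
Group the points $x$ according to these $i-1$ functions.
By the weak design property there are at most $2^m$ groups.
For every $u$, the first $i-1$ forms are constant on each group.
The sum in \eqref{eq:hybrid} is therefore at most $\sum_X\|\Delta_X(u)\|_*$, where $X$ ranges over the groups and
\[
\Delta_X(u)=\sum_{x\in X}(-1)^{\langle g(u),x\rangle}P_x .
\]

For one group, put $P_X=\sum_{x\in X}P_x$ and $\omega=P_X+\Lambda/(\beta L)$.
Then $P_x\preceq\beta\omega$ and $P_X\preceq\omega$.
Expand the square and apply the bias bound to the cross terms, whose inner products are nonnegative. This gives
\[
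\E_u\|\Delta_X(u)\|_\omega^2\le\sum_{x\in X}\|P_x\|_\omega^2+\beta\|P_X\|_\omega^2\le2\beta\tr P_X\le2\beta\tr\omega .
\]
By \eqref{eq:holder}, $\E_u\|\Delta_X(u)\|_*\le\sqrt{2\beta}\,\tr\omega$.
The sum of $\tr\omega$ over the groups is at most $\tr\bar Q+2^m\tr\Lambda/(\beta L)\le\tau$, because $\beta s\ge K$.
Summing \eqref{eq:hybrid} over $i$ gives $\E_ye_m(y)\le\ell\sqrt{2\beta}\,\tau=\epsilon\tau/4$.

We now assign a partition to each seed.
If the $m$ forms are independent, their joint level sets have size $s$, and the average of $\|Q_R-\bar Q\|_*$ over this partition equals $e_m(y)$.
Otherwise at least half of the level sets are empty, so $e_m(y)\ge\frac12\tr\bar Q$.
In that case we use any partition into blocks of size $s$. Its average error is at most $2\tr\bar Q\le4e_m(y)$.
This proves \eqref{eq:sampler} with $D=2^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
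It suffices to obtain error $3\epsilon$ and then rescale $\epsilon$.
Take all products of a suitable fixed length of the eight expander permutations.
On any set of square size, this gives $d_0\le(K/\epsilon)^C$ permutations whose averaging operator has norm at most $\epsilon/\sqrt K$ on functions of mean zero.
Here $d_0$ is a power of two.

Let $\ell$ be the least positive even integer for which $L=2^\ell\ge64d_0K\ell^2/\epsilon^2$, so that $\ell=O(\lambda)$.
Let $s$ be the power of two in $[32K\ell^2/\epsilon^2,\,64K\ell^2/\epsilon^2)$.
If $N\le s$, use a single block.
If $s<N\le L$, apply Lemma~\ref{lem:small} to $[N]$.

Otherwise identify $[N]$ with $[V]\times[L]$, where $V$ is a power of $4$.
Since $d_0$ divides $L/s$, we can repeat the permutations of $[V]$ equally often to obtain a list $\pi_1,\dots,\pi_{L/s}$.
For each partition $(R_1,\dots,R_{L/s})$ in the sampler on $[L]$, and each $v\in[V]$, form the set
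\[
B=\bigcup_j\{\pi_j(v)\}\times R_j .
\]
As $v$ varies, these sets partition $[N]$ into parts of size $L$.

Let $G_v=Q_{\{v\}\times[L]}$.
For each $j$ the point $\pi_j(v)$ is uniform when $v$ is, so Lemma~\ref{lem:small} gives
\[
\E_B\|Q_B-\E_jG_{\pi_j(v)}\|_*\le\E_v\E_R\|Q_{\{v\}\times R}-G_v\|_*\le\epsilon\tau .
\]
Next take $\omega=\bar Q+\Lambda/K$, so that $G_v\preceq K\omega$ and $\tr\omega=\tau$.
Apply the expander bound to each coordinate in an orthonormal basis for $\langle\cdot,\cdot\rangle_\omega$. This gives
\[
\E_v\|\E_jG_{\pi_j(v)}-\bar Q\|_\omega^2\le\frac{\epsilon^2}K\,\E_v\|G_v\|_\omega^2\le\epsilon^2\tau .
\]
By \eqref{eq:holder} and the triangle inequality, $\E_B\|Q_B-\bar Q\|_*\le2\epsilon\tau$.

Finally, subdivide each set $B$ using another copy of the sampler on $[L]$.
This adds error at most $\epsilon(\E_B\tr Q_B+\tr\Lambda/K)=\epsilon\tau$.
The resulting design has block size $s$, and its degree is the square of the degree in Lemma~\ref{lem:small}.
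\end{proof}

\end{document}
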